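# THE LARGEST BARRIER UPDATE OF A FULL-NEWTON STEP INTERIOR-POINT ALGORITHM FOR SPARSE POSITIVE DEFINITE LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full-Newton step interior-point algorithm (IPA) of Grimes and Achache for monotone linear complementarity problems (LCPs) uses a barrier update $\theta$ of order $1/\sqrt n$. We determine how far $\theta$ can be increased when the matrix is symmetric positive definite, has a given sparsity graph and has condition number at most $\kappa$. For every graph and every $\kappa>1$, the largest fixed update that keeps all iterates strictly feasible from every well-centered start lies between $1/(8\sqrt\nu)$ and $4/\sqrt\nu$, where
$$\nu=\max_i\sum_j\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2\operatorname{dist}(i,j)}\le n .$$
The iteration bound becomes $\mathcal O(\sqrt\nu\log\frac{n\mu_0}{\epsilon})$, and an analogous result holds for nonsymmetric positive definite matrices. For symmetric matrices with at most $d\ge3$ off-diagonal nonzeros per row, an update independent of $n$ exists if and only if $\sqrt\kappa<(\sqrt{d-1}+1)/(\sqrt{d-1}-1)$. The threshold is the same for arbitrary directions and adaptive updates, provided that the steps stay in a neighborhood of the central-path of fixed radius in the weighted norm of our analysis.

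**Mathematics Subject Classification.** 90C33, 90C51.

**Keywords.** Linear complementarity problems, Interior-point algorithm, Full-Newton step, Sparse matrices, Lower bounds.

## 1. INTRODUCTION

Short-step path-following IPAs multiply the barrier parameter by $1-\theta$ at each iteration, with $\theta$ of order $1/\sqrt n$ (see *e.g.*, [9, 13]). Darvay [3] obtained new search directions for linear optimization (LO) by an algebraic equivalent transformation (AET) of the centering equation, and Kheirfam and Nasrollahi [8] analyzed a family of power functions. Grimes and Achache [7] treated monotone LCP with $\psi(t)=t^{5/2}$ and $\theta=1/(35\sqrt{2n})$. More recent directions, such as that of Menniche *et al.* [12], lead to the same bound $\mathcal O(\sqrt n\log\frac n\epsilon)$.

Two features of [7] motivate this work. Its authors find their default $\theta$ too slow in practice, and replace it by a constant, with damped steps and without analysis. They also stress that the scaled directions of an LCP are not orthogonal, in contrast with LO. We show that for sparse matrices this lack of orthogonality permits larger updates, and we measure how much larger.

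The factor $\sqrt n$ has been reduced in other settings. Lee and Sidford [10] replace $n$ by the rank of the constraint matrix in LO, up to logarithmic factors. Vladu [16] obtains $\tilde{\mathcal O}(n^{1/3})$ iterations for symmetric M-matrices with adaptive steps. Lower bounds for LO are due to Todd and Ye [15], Deza *et al.* [5] and Allamigeon *et al.* [1], among others. To our knowledge, the joint effect of sparsity and conditioning on the barrier update has not been determined.

In this paper, we attach an effective dimension $\nu\le n$ to a sparsity graph and a bound on the conditioning, and we prove three results.

- The algorithm of [7], started near the central-path, works with $\theta=1/(8\sqrt\nu)$ (Theorem 4.1).
- For every graph and every condition number, there is a symmetric instance whose first full step is infeasible whenever $\theta\ge4/\sqrt\nu$. For the nonsymmetric class the constant is $8$ (Theorem 5.1).
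- Direct sums of the symmetric instances give lower bounds for all methods that move along line segments in a weighted neighborhood of fixed radius (Theorem 5.2). Such neighborhoods contain the Euclidean ones of [7].

These results concern path-following methods rather than the complexity of the LCP itself. On well-conditioned problems, projection methods already converge at a rate independent of $n$.

The analysis uses several known ideas. The ratio $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is the decay rate of Demko *et al.* [4] for inverses of sparse matrices, and related estimates in optimization appear in [14]. Conjugation by exponential weights is the method of Combes and Thomas [2]. For sufficient LCPs, row scalings are used by E.-Nagy and Végh [6], and weights that enter only the analysis are used by Ma *et al.* [11]. Entrywise decay alone would not give our bounds, since it leads to the sum of the decay factors, whereas $\sqrt\nu$ is their Euclidean norm.

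Section 2 defines the matrix classes, and Section 3 presents the algorithm and a local proximity measure. Sections 4 and 5 contain the iteration bound and the lower bounds. Section 6 evaluates them on examples, and Section 7 concludes.

### NOTATIONS

Products, quotients, powers and scalar functions of vectors are taken componentwise. The all-ones vector is $e$, and $e_i$ is the $i$-th unit vector. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_\infty$ for the maximum norm. In a graph, $\operatorname{dist}(i,j)$ is the number of edges of a shortest path from $i$ to $j$, or $\infty$ if there is none.

## 2. PRELIMINARIES AND THE PROBLEM STATEMENT

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP is
$$y=Mx+q,\qquad xy=0,\qquad x,y\ge0. \tag{1}$$
It is monotone if $u^TMu\ge0$ for all $u$. A pair is strictly feasible if $y=Mx+q$ and $x,y>0$. When $M$ is positive definite, each $\mu>0$ determines a unique strictly feasible pair with $xy=\mu e$, called the $\mu$-center [9].

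Let $G$ be a graph on $\{1,\dots,n\}$. We say that $M$ has pattern $G$ if $M_{ij}=0$ whenever $i\ne j$ are not adjacent. We consider two classes, each with a rate $\rho\in(0,1)$.

- For $\kappa>1$, the class $\mathcal S(G,\kappa)$ consists of the symmetric positive definite matrices with pattern $G$ and $\lambda_{\max}\le\kappa\lambda_{\min}$. For this class we put
$$\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \gamma:=\frac{\rho+\rho^{-1}}2=\frac{\kappa+1}{\kappa-1}.$$
- For $0<\rho<1$, the class $\mathcal P(G,\rho)$ consists of the matrices with pattern $G$ such that $\|I-cM\|\le\rho$ for some $c>0$. Every positive definite matrix, symmetric or not, lies in such a class.

In both cases we define, with $\rho^\infty=0$,
$$w^i_j:=\rho^{2\operatorname{dist}(i,j)},\qquad \nu=\nu(G,\rho):=\max_i\sum_{j=1}^n w^i_j. \tag{2}$$
Thus $1\le\nu\le n$.

## 3. THE SEARCH DIRECTION AND A LOCAL PROXIMITY MEASURE

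The AET with $\psi(t)=t^{5/2}$ gives the Newton system [7]
$$\Delta y=M\Delta x,\qquad y\Delta x+x\Delta y=\frac{2\mu}5\Big(\Big(\frac{xy}\mu\Big)^{-3/2}-\frac{xy}\mu\Big). \tag{3}$$
It has a unique solution when $M$ is monotone and $x,y>0$. Put
$$v:=\sqrt{\frac{xy}\mu},\qquad d_x:=\frac{v\Delta x}x,\qquad d_y:=\frac{v\Delta y}y,\qquad f(t):=t^{-4}-t .$$
Then $d_xd_y=\Delta x\Delta y/\mu$. As in [3], we work with the sum and the difference of the scaled directions:
$$p_v:=d_x+d_y=\tfrac25f(v),\qquad r_v:=d_x-d_y. \tag{4}$$
The function $f$ is convex and decreasing, with $f(1)=0$, $f'(1)=-5$ and $|f(t)|\ge|t-1|$.

The proximity measure of [7] is $\delta(xy;\mu)=\|f(v)\|$. We localize it by setting
$$\|u\|_{(i)}:=\Big(\sum_jw^i_ju_j^2\Big)^{1/2},\qquad \|u\|_*:=\max_i\|u\|_{(i)},\qquad \delta_*(xy;\mu):=\|f(v)\|_* .$$
The norm $\|u\|_*$ is nondecreasing in each $|u_j|$. Since $w^i_i=1$ and $0\le w^i_j\le1$, it satisfies
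$$\|u\|_\infty\le\|u\|_*\le\|u\|,\qquad \|u^2\|_*\le\|u\|_*^2,\qquad \|e\|_*=\sqrt\nu. \tag{5}$$
In particular, $\delta_*\le\delta$.

### 3.1. The algorithm

We call the following iteration of [7] Algorithm 3.1. It never computes the weights.

```
Input: ε > 0, 0 < θ < 1, μ0 > 0, a strictly feasible pair (x0, y0).
(x, y, μ) := (x0, y0, μ0);
while xᵀy > ε do
    μ := (1 − θ)μ;
    solve (3) for (Δx, Δy);
    (x, y) := (x + Δx, y + Δy);
end while
```

We say that $\theta\in(0,1)$ is *safe* for a class if all iterates are strictly feasible, for every $M$ in the class, every $q$, every $\epsilon$ and every start with $\delta(x^0y^0;\mu_0)\le\frac14$. This is the starting condition of [7]. The supremum of the safe values is denoted by $\theta^*$.

## 4. ANALYSIS OF THE ALGORITHM

Throughout this section, $M$ belongs to $\mathcal S(G,\kappa)$ or to $\mathcal P(G,\rho)$. We first show that $M$ is monotone with respect to each of the $n$ weight vectors.

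**Lemma 4.1.** *For every $i$ and every $u\in\mathbb R^n$, one has $\sum_jw^i_ju_j(Mu)_j\ge0$.*

*Proof.* The matrix $M$ is block diagonal over the components of $G$, and $w^i$ vanishes outside the component of $i$. So we may assume that $G$ is connected.

Let $\ell_j=\operatorname{dist}(i,j)$. Write $M=M_{-1}+M_0+M_1$, where $M_s$ keeps the entries $M_{jl}$ with $\ell_j-\ell_l=s$. For complex $z\ne0$, put
$$M(z):=\operatorname{diag}(z^{\ell_j})\,M\operatorname{diag}(z^{-\ell_j})=z^{-1}M_{-1}+M_0+zM_1 .$$
If $|z|=1$, then $M(z)$ is unitarily similar to $M$. The sum in the lemma equals $\tilde u^TM(\rho)\tilde u$, where $\tilde u_j=\rho^{\ell_j}u_j$. It therefore suffices to prove that $M(\rho)$ is monotone.

If $M\in\mathcal S(G,\kappa)$, then $M_{-1}=M_1^T$, and the symmetric part of $M(\rho)$ is
$$M_0+\gamma(M_{-1}+M_1)=\frac{\kappa M(1)-M(-1)}{\kappa-1}.$$
Its eigenvalues are at least $(\kappa\lambda_{\min}-\lambda_{\max})/(\kappa-1)\ge0$.

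If $M\in\mathcal P(G,\rho)$, the matrix polynomial $z(I-cM(z))$ has norm at most $\rho$ on the unit circle. By the maximum principle, the same holds at $z=\rho$. Hence $\|I-cM(\rho)\|\le1$, which implies that $M(\rho)$ is monotone. $\square$

**Lemma 4.2.** *The solution of (3) satisfies $\|r_v\|_*\le\|p_v\|_*$. In particular, $\|r_v\|_\infty\le\sqrt\nu\,\|p_v\|_\infty$.*

*Proof.* By Lemma 4.1, for each $i$,
$$\|p_v\|_{(i)}^2-\|r_v\|_{(i)}^2=\frac4\mu\sum_jw^i_j\,\Delta x_j(M\Delta x)_j\ge0 .$$
Take the maximum over $i$ and use (5). $\square$

The next lemma gives feasibility and quadratic convergence in the local measure.

**Lemma 4.3.** *Let $(x,y)$ be strictly feasible with $\delta_*:=\delta_*(xy;\mu)\le\frac56$. Then $(x_+,y_+)=(x+\Delta x,y+\Delta y)$ is strictly feasible, and $\delta_*(x_+y_+;\mu)\le\frac23\delta_*^2$.*

*Proof.* Let $g(t)=\frac45t+\frac15t^{-4}$. The arithmetic-geometric mean inequality gives $g\ge1$. By (4),
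$$x_+=\frac xv\Big(g(v)+\frac{r_v}2\Big),\qquad y_+=\frac yv\Big(g(v)-\frac{r_v}2\Big).$$
Lemma 4.2 yields $\|r_v/2\|_*\le\delta_*/5\le\frac16$, so both vectors are positive. With $v_+=\sqrt{x_+y_+/\mu}$ and $s=r_v^2/4$, we have
$$v_+^2=g(v)^2-s,\qquad \|s\|_*\le\frac{\delta_*^2}{25}\le\frac1{36}.$$

If $(v_+)_j\le1$, then
$$0\le f((v_+)_j)\le f\big(\sqrt{1-s_j}\big)=\frac{1-(1-s_j)^{5/2}}{(1-s_j)^2}\le\frac52\Big(\frac{36}{35}\Big)^2s_j\le3s_j .$$

If $(v_+)_j>1$, put $t=v_j$. The convexity of $f$ gives $|f((v_+)_j)|\le5((v_+)_j-1)\le5(g(t)-1)$. Moreover,
$$5(g(t)-1)=t^{-4}(t-1)^2(4t^3+3t^2+2t+1),$$
$$f(t)^2=t^{-4}(t-1)^2(t^{-2}+t^{-1}+1+t+t^2)^2\ge25\,t^{-4}(t-1)^2 .$$
Since $|f(t)|\le\frac56<|f(\frac54)|$, we have $t<\frac54$, and so $4t^3+3t^2+2t+1\le16$. Hence $|f((v_+)_j)|\le\frac{16}{25}f(v_j)^2$.

In both cases $f(v_+)^2\le9s^2+\frac{256}{625}f(v)^4$. Summing with the weights $w^i$ and using (5), we obtain
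$$\delta_*(x_+y_+;\mu)^2\le\frac{9+256}{625}\,\delta_*^4\le\frac49\delta_*^4. \qquad\square$$

The size of the problem enters only when $\mu$ is updated.

**Lemma 4.4.** *For $x,y>0$ and $0\le\theta<1$,*
$$\delta_*(xy;(1-\theta)\mu)\le\frac{\delta_*(xy;\mu)+\frac52\theta\sqrt\nu}{\sqrt{1-\theta}} .$$

*Proof.* The update multiplies $v$ by $\lambda=(1-\theta)^{-1/2}$, and
$$f(\lambda t)=\lambda^{-4}(t^{-4}-1)+\lambda(1-t)+f(\lambda).$$
The numbers $t^{-4}-1$ and $1-t$ have the same sign, and their sum is $f(t)$. Thus $|f(\lambda t)|\le\lambda|f(t)|+|f(\lambda)|$. Since $|f(\lambda)|=\lambda(1-(1-\theta)^{5/2})\le\frac52\lambda\theta$, the claim follows from $\|e\|_*=\sqrt\nu$. $\square$

**Theorem 4.1.** *Let $M\in\mathcal S(G,\kappa)$ or $M\in\mathcal P(G,\rho)$. Suppose that $\theta\le1/(8\sqrt\nu)$ and $\delta_*(x^0y^0;\mu_0)\le\frac13$. Then all iterates of Algorithm 3.1 are strictly feasible and satisfy $\delta_*\le\frac13$. The gap $x^Ty$ is at most $\epsilon$ once the number of iterations reaches $\frac1\theta\log\frac{2n\mu_0}\epsilon$. For $\theta=1/(8\sqrt\nu)$, this bound is $\mathcal O(\sqrt\nu\log\frac{n\mu_0}\epsilon)$.*

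*Proof.* Suppose that $\delta_*\le\frac13$ before an update. By Lemma 4.4, after the update
$$\delta_*^2\le\frac87\Big(\frac13+\frac5{16}\Big)^2<\frac12. \tag{6}$$
By Lemma 4.3, the full step is strictly feasible and restores $\delta_*\le\frac13$. This bound forces $v\le\frac54e$. After $k$ iterations we therefore have $x^Ty\le2n\mu_0(1-\theta)^k\le2n\mu_0\exp(-k\theta)$. $\square$

**Remark 4.1.** If all weights are set to $1$, Lemma 4.1 is the definition of monotonicity. So Theorem 4.1 also holds for every monotone LCP, with $\nu=n$ and $\delta_*=\delta$.

## 5. LOWER BOUNDS

### 5.1. Fixed barrier updates

Assume that $G$ has an edge. Let $o$ be a vertex attaining the maximum in (2), and write $w=w^o$ and $\ell_j=\operatorname{dist}(o,j)$. Since $\nu>1$, the vertex $o$ is not isolated. The next lemma supplies the hard matrices.

**Lemma 5.1.** *Each of the two classes contains a matrix $M$ for which there are $\xi>0$ and $\omega>1$ with*
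$$\xi\,(M\xi)=e-\omega^2e_o. \tag{7}$$
*For $\mathcal S(G,\kappa)$ one can take $\omega=\sqrt\nu$, with the spectrum of $M$ in $[\gamma-1,\gamma+1]$. For $\mathcal P(G,\rho)$ one can take $\omega\ge\frac12\sqrt\nu$.*

*Proof.* Let $T$ be a breadth-first search tree of the component of $o$, rooted at $o$. Vertex $j$ has depth $\ell_j$ in $T$.

*The symmetric class.* For $j\ne o$ in $T$ with parent $j'$, let $C_{jj'}=C_{j'j}$ be the sum of $w_l$ over the subtree rooted at $j$, including $j$. Set all other $C_{jl}$ to zero, and let $\pi_j=\sum_lC_{jl}$. Define $N_{jl}=C_{jl}/\sqrt{\pi_j\pi_l}$ on $T$, and $N_{jl}=0$ elsewhere.

The matrix $N$ is symmetric, and its block on $T$ is similar to a stochastic matrix. Hence $M:=\gamma I-N$ has its spectrum in $[\gamma-1,\gamma+1]$. As $(\gamma+1)/(\gamma-1)=\kappa$, we have $M\in\mathcal S(G,\kappa)$.

Let $h=\gamma-\rho=\rho^{-1}-\gamma>0$. Put $\xi_j=\rho^{-\ell_j}\sqrt{\pi_j/h}$ on $T$, and $\xi_j=\gamma^{-1/2}$ elsewhere. Then (7) is immediate outside $T$. For $j\in T$,
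$$\xi_j(M\xi)_j=\frac1{hw_j}\sum_{l\in T}C_{jl}\big(\gamma-\rho^{\ell_j-\ell_l}\big)=\frac1{w_j}\Big(C_{jj'}-\sum_{l\text{ child of }j}C_{jl}\Big),$$
where the term $C_{jj'}$ is absent for $j=o$. The right-hand side equals $1$ for $j\ne o$, and $1-\nu$ for $j=o$.

*The nonsymmetric class.* Starting from the leaves, define $a_j=(\sum_{l\text{ child of }j}u_l^2)^{1/2}$. Here $u_j$ is the positive root of $u_j(u_j-a_j)=w_j$ for $j\ne o$, and $u_o=a_o/2$. Let $N_{jl}=u_l/a_j$ if $l$ is a child of $j$, and $N_{jl}=0$ otherwise. The nonzero rows of $N$ are unit vectors with disjoint supports, so $M:=I-\rho N\in\mathcal P(G,\rho)$.

Put $\xi_j=\rho^{-\ell_j}u_j$ on $T$, and $\xi_j=1$ elsewhere. On $T$ we have $\xi_j(M\xi)_j=u_j(u_j-a_j)/w_j$, which gives (7) with $\omega^2=1+a_o^2/4$. Finally, $u_j^2-a_j^2\ge w_j$ for $j\ne o$. Summing over these vertices gives $a_o^2\ge\nu-1$, so $\omega^2\ge\nu/4$. $\square$

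With these data, define the instance
$$x^0:=\frac{\xi}{e+\omega e_o},\qquad y^0:=\frac e{x^0},\qquad q:=y^0-Mx^0,\qquad\mu_0:=1. \tag{8}$$
Its starting point is the $1$-center, and (7) gives
$$y^0\xi=e+\omega e_o,\qquad x^0(M\xi)=e-\omega e_o. \tag{9}$$

**Theorem 5.1.** *On the instance (8), the first full step of Algorithm 3.1 is infeasible whenever $\theta\omega>2+2\theta$. Consequently, for every graph $G$,*
$$\frac1{8\sqrt\nu}\le\theta^*\le\frac4{\sqrt\nu}\quad\text{for }\mathcal S(G,\kappa),\qquad \frac1{8\sqrt\nu}\le\theta^*\le\frac8{\sqrt\nu}\quad\text{for }\mathcal P(G,\rho).$$

*Proof.* In the first iteration, the right-hand side of the second equation in (3) is $-2\eta e$, where
$$\eta=\frac{1-(1-\theta)^{5/2}}5\ge\frac\theta{2+3\theta}. \tag{10}$$
The inequality follows from $(1-\theta)^{-3/2}\ge1+\frac32\theta$. By (9), the solution is $\Delta x=-\eta\xi$, so
$$x^1_o=x^0_o\big(1-\eta(1+\omega)\big).$$
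This is negative if $\theta\omega>2+2\theta$, and in particular if $\theta\omega\ge4$. Lemma 5.1 now gives the upper bounds on $\theta^*$. They are trivial if $G$ has no edge, since then $\nu=1$. The lower bounds follow from Theorem 4.1 and $\delta_*\le\delta$. $\square$

On the symmetric instance, (9) also shows that the inequality $\|r_v\|_\infty\le\sqrt\nu\|p_v\|_\infty$ of Lemma 4.2 holds with equality. Its constant is therefore exact for every $\kappa$ and every graph with an edge.

### 5.2. Arbitrary directions and adaptive updates

As in [1], we now regard a run of a method as a polygonal curve. Let $\tau\ge1$. A *$\tau$-path with $K$ pieces* is a continuous map $s\mapsto(x(s),y(s),\mu(s))$ on $[0,K]$ such that:

- each $(x(s),y(s))$ is strictly feasible, $\mu(s)>0$ and $\|v(s)-e\|_*\le\tau$;
- for $k=1,\dots,K$, the points $(x(s),y(s))$ with $k-1\le s\le k$ lie on one straight line.

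The norm condition is weaker than $\delta\le\tau$.

Under the assumptions of Theorem 4.1, Algorithm 3.1 traces a $1$-path with one piece per iteration. Indeed, first decrease $\mu$ with $(x,y)$ fixed. During this phase $\|v-e\|_*\le\delta_*<1/\sqrt2$ by (6). Then move along the Newton step with $\mu$ fixed. At the fraction $\alpha$ of the step, $v$ is replaced by $\sqrt{(v+\alpha d_x)(v+\alpha d_y)}$. This vector differs from $v$ by at most $(|p_v|+|r_v|)/2$ componentwise, so its distance from $e$ is at most $\frac75\delta_*<1$.

We show that every $\tau$-path of the symmetric instance must turn near $\mu=1$.

**Lemma 5.2.** *Consider the symmetric instance (8) with $\omega=\sqrt\nu\ge20\tau$, and let $\mu^\pm=(1\pm5\tau/\omega)^2$. Take a continuous arc $(x(s),y(s),\mu(s))$ of strictly feasible points with $\|v(s)-e\|_{(o)}\le\tau$. If $\mu(s)$ runs from $\mu^+$ to $\mu^-$ within $[\mu^-,\mu^+]$, then the points $(x(s),y(s))$ are not collinear.*

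*Proof.* Write $\langle a,b\rangle=\sum_jw_ja_jb_j$ and $\bar M=\operatorname{diag}(x^0)M\operatorname{diag}(x^0)$. By Lemma 4.1, the quadratic form $\langle u,\bar Mu\rangle$ is nonnegative. By (9), $\bar M(e+\omega e_o)=e-\omega e_o$, so the form takes the value $\nu-\omega^2=0$ at $e+\omega e_o$. Its gradient vanishes there, that is,
$$\langle e+\omega e_o,\bar Mu\rangle+\langle e-\omega e_o,u\rangle=0\quad\text{for all }u.$$

For a strictly feasible pair, put $\bar x=x/x^0$, $\bar y=y/y^0$ and $z=\bar x_o-\bar y_o$. Then $\bar x\bar y=xy$ and $\bar y-e=\bar M(\bar x-e)$. The choice $u=\bar x-e$ gives
$$\omega z=\langle e,\bar x+\bar y-2e\rangle .$$
Let $a=\sqrt{xy}-e$. From $\bar x+\bar y\ge2\sqrt{xy}$ and $\langle\bar x-e,\bar y-e\rangle\ge0$, we deduce
$$2\langle e,a\rangle\le\omega z\le2\langle e,a\rangle+\|a\|_{(o)}^2. \tag{11}$$

Along the arc, write $\sqrt\mu=1+t/\omega$. Then $|t|\le5\tau$, $\sqrt\mu\le\frac54$ and $a=(t/\omega)e+\sqrt\mu\,(v-e)$. Since $\|e\|_{(o)}=\omega$,
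$$\Big|\frac{\langle e,a\rangle}\omega-t\Big|\le\sqrt\mu\,\tau,\qquad\|a\|_{(o)}\le|t|+\sqrt\mu\,\tau .$$
At $\mu=\mu^+$, (11) gives $z\ge2(5\tau-\frac54\tau)>6\tau$. At $\mu=\mu^-$, it gives $z\le-8\tau+36\tau^2/\omega<-6\tau$. Hence $\bar x_o+\bar y_o\ge|z|>6\tau$ at both ends, and so $\bar x_o+\bar y_o>6\tau$ on the chord joining them.

If the arc were collinear, it would pass through the point of this chord where $z=0$. At that point
$$\bar x_o+\bar y_o=2\sqrt\mu\,v_o\le\tfrac52(1+\tau)\le5\tau,$$
a contradiction. $\square$

**Theorem 5.2.** *Let $\tau\ge1$ and $\kappa>1$. Suppose that $G$ contains $m$ vertex-disjoint copies of a graph $H$ with $\omega:=\sqrt{\nu(H,\rho)}\ge20\tau$. Then there is an LCP with $M\in\mathcal S(G,\kappa)$ on which every $\tau$-path with $\mu(0)=1$ and $\mu(K)\le\exp(-27\tau m/\omega)$ has $K>m$ pieces.*

*Proof.* Let $(M_H,q_H)$ be the symmetric instance (8) for $H$, and let $R=\mu^+/\mu^-$. Then
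$$\log R\le\frac{20\tau}{\omega-5\tau}\le\frac{27\tau}\omega .$$
On the $l$-th copy of $H$, place the instance $(M_H,\sigma_lq_H)$, where $\sigma_l>0$ and $\sigma_l^2\mu^+=R^{1-l}$. On each remaining vertex put $M_{jj}=\gamma$ and $q_j=0$. The resulting block diagonal matrix has its spectrum in $[\gamma-1,\gamma+1]$, so it lies in $\mathcal S(G,\kappa)$.

Since $\mu(K)\le R^{-m}$, for each $l\le m$ there is an interval $[s_l,s_l']$ on which $\mu$ runs from $R^{1-l}$ to $R^{-l}$, staying strictly between these values in the interior. The interiors of these intervals are disjoint.

On $[s_l,s_l']$, restrict $(x,y)$ to the $l$-th copy, divide it by $\sigma_l$, and divide $\mu$ by $\sigma_l^2$. This leaves $v$ unchanged on the copy. Distances in $G$ do not exceed those in $H$, so the resulting arc satisfies the assumptions of Lemma 5.2. Hence each of the $m$ intervals $(s_l,s_l')$ contains an integer, and $K>m$. $\square$

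## 6. EXAMPLES

### 6.1. Matrices with a bounded number of nonzeros per row

Fix $d\ge3$, $\kappa>1$ and $\tau\ge1$. Consider all symmetric positive definite matrices of order $n$ with condition number at most $\kappa$ and at most $d$ off-diagonal nonzeros per row. Let $K^*$ be the least number such that every LCP with such a matrix has a $\tau$-path with $K^*$ pieces from $\mu=1$ to $\mu\le\frac12$. Put
$$\kappa_d:=\Big(\frac{\sqrt{d-1}+1}{\sqrt{d-1}-1}\Big)^2,\qquad\beta:=\frac12-\frac{\log(1/\rho)}{\log(d-1)} .$$
For instance, $\kappa_3=17+12\sqrt2$, $\kappa_5=9$ and $\kappa_{10}=4$.

**Corollary 6.1.** *As $n\to\infty$, the bounds in Table 1 hold, with constants depending only on $d$, $\kappa$ and $\tau$.*

TABLE 1. The threshold for symmetric matrices of degree at most $d$.

| Condition number | $\theta^*$ | $K^*$ |
|---|---|---|
| $\kappa<\kappa_d$ | $\Theta(1)$ | $\Theta(1)$ |
| $\kappa=\kappa_d$ | $\Theta(1/\sqrt{\log n})$ | $\Theta(\sqrt{\log n})$ |
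| $\kappa>\kappa_d$ | $\Theta(n^{-\beta})$ | $\Omega(n^{\beta/(1+\beta)})$ and $\mathcal O(n^\beta)$ |

*Proof.* At most $d(d-1)^{\ell-1}$ vertices lie at distance $\ell\ge1$ from a given vertex. The largest value $\nu_n$ of $\nu$ is therefore attained by a tree whose levels are filled in order. This tree has depth $h=\log_{d-1}n+\mathcal O(1)$, and
$$\nu_n=\Theta\Big(\sum_{\ell=0}^h\big((d-1)\rho^2\big)^\ell\Big).$$
The ratio $(d-1)\rho^2=(d-1)^{2\beta}$ increases with $\kappa$ and equals $1$ at $\kappa_d$. Thus $\nu_n$ has order $1$, $\log n$ and $n^{2\beta}$ in the three cases. Theorem 5.1 gives the orders of $\theta^*$. Algorithm 3.1, started at the $1$-center, gives the upper bounds on $K^*$.

For the lower bounds, let $H$ be the above tree on $n_0$ vertices, and let $\omega=\sqrt{\nu_{n_0}}$. Apply Theorem 5.2 with
$$m=\min\Big\{\Big\lfloor\frac n{n_0}\Big\rfloor,\Big\lfloor\frac{\omega\log2}{27\tau}\Big\rfloor\Big\}.$$
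Take $n_0=\lfloor\sqrt n\rfloor$ if $\kappa=\kappa_d$, and $n_0=\lfloor n^{1/(1+\beta)}\rfloor$ if $\kappa>\kappa_d$. $\square$

### 6.2. Band matrices

**Corollary 6.2.** *Let $\kappa\ge4$ and $1\le b<n$. Consider the symmetric positive definite matrices with condition number at most $\kappa$ and $M_{ij}=0$ for $|i-j|>b$. With absolute constants,*
$$\theta^*=\Theta\big(\max\{n^{-1/2},\,b^{-1/2}\kappa^{-1/4}\}\big).$$
*Moreover, fix $\tau\ge1$ and let $L\ge1$. Suppose that $n_0=b\lceil\sqrt\kappa\rceil$ is sufficiently large in terms of $\tau$, and that $n\ge n_0^{3/2}L$. Then the worst-case number of pieces that a $\tau$-path needs to reduce $\mu$ from $1$ to $\exp(-L)$ is $\Theta(\sqrt b\,\kappa^{1/4}L)$.*

*Proof.* At most $2b$ vertices lie at each positive distance from a given vertex, so
$$\nu\le1+\frac{2b\rho^2}{1-\rho^2}\le1+\frac{b\sqrt\kappa}2 .$$
Conversely, at least $\min\{n,b\lfloor\sqrt\kappa\rfloor\}$ vertices lie within distance $\sqrt\kappa$ of vertex $1$. Each has weight at least $\exp(-8)$, because $\log(1/\rho)\le2/(\sqrt\kappa-1)\le4/\sqrt\kappa$. Hence $\nu=\Theta(\min\{n,b\sqrt\kappa\})$, and Theorem 5.1 gives the first claim.

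For the second claim, the upper bound comes from Algorithm 3.1. For the lower bound, apply Theorem 5.2 with $H$ the band graph on $n_0$ vertices and $m=\lfloor\omega L/(27\tau)\rfloor$. The copies fit because $\omega\le\sqrt{n_0}$. $\square$

For example, a tridiagonal matrix in this class with $\kappa=10^4$ has $\nu\le51$, so $\theta=1/58$ is safe in every dimension. At $n=10^6$, the default of [7] is about $1/49\,500$.

### 6.3. A dense test matrix

Problem 3 of [7] uses the dense matrix with $M_{jj}=4j-3$ and $M_{jl}=4\min\{j,l\}-2$ for $j\ne l$. For this matrix, the order $1/\sqrt n$ of Remark 4.1 cannot be improved uniformly in $q$.

**Proposition 6.1.** *For this matrix and $n\ge2$, there is a vector $q$ such that the first full step from the $1$-center is infeasible for every $\theta\in(0,1)$ with $\theta\ge18/\sqrt{n-1}$.*

*Proof.* Let $m=n-1$, $\xi=(1,\dots,1,-m/4)^T$ and $\zeta=M\xi$. For $j\le m$,
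$$\zeta_j=2j^2-1+(4j-2)\big(\tfrac34m-j\big)\ge(2j-1)\big(\tfrac32m-j\big)>0,$$
and $\zeta_j\le\sum_{l\le m}(4l-2)=2m^2$. Also $\zeta_n=m^2-m/4\ge\frac34m^2$. Hence each equation $\xi_j/t+\zeta_jt=3m$ has a positive root $t=x^0_j$. Put $y^0=e/x^0$ and $q=y^0-Mx^0$.

The first step is $\Delta x=-\frac{2\eta}{3m}\xi$, where $\eta\ge\theta/5$ by (10). Since $x_n^0\zeta_n>|\xi_n|/x_n^0$, we have $(x^0_n\zeta_n)^2>|\xi_n|\zeta_n\ge\frac3{16}m^3$. Therefore
$$\frac{y^1_n}{y^0_n}=1-\frac{2\eta}{3m}x^0_n\zeta_n<1-\frac{\sqrt3}{30}\,\theta\sqrt m<0. \qquad\square$$

## 7. CONCLUSION AND REMARKS

For the classes $\mathcal S(G,\kappa)$ and $\mathcal P(G,\rho)$, the largest safe update of the algorithm of Grimes and Achache has order $1/\sqrt\nu$, with absolute constants. The weights that localize the analysis also produce the extremal instances. For symmetric matrices of bounded degree, this gives an exact threshold on the condition number below which a constant update is safe.

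Two questions remain open. Above the threshold, we have determined the exponent for fixed updates, but the exponent for general $\tau$-paths is only located between $\beta/(1+\beta)$ and $\beta$. Also, Theorem 5.2 does not cover wide neighborhoods, or the damped variant in Section 5.2 of [7], which imposes no neighborhood.

## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* **2** (2018) 140–178.

[2] J.M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Commun. Math. Phys.* **34** (1973) 251–270.

[3] Z. Darvay, New interior point algorithms in linear programming. *Adv. Model. Optim.* **5** (2003) 51–92.

[4] S. Demko, W.F. Moss and P.W. Smith, Decay rates for inverses of band matrices. *Math. Comput.* **43** (1984) 491–499.

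[5] A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Program.* **113** (2008) 1–14.

[6] M. E.-Nagy and L.A. Végh, Handicap reduction for linear complementarity problems. Preprint arXiv:2605.10701 (2026).

[7] W. Grimes and M. Achache, A path-following interior-point algorithm for monotone LCP based on a modified Newton search direction. *RAIRO-Oper. Res.* **57** (2023) 1059–1073.

[8] B. Kheirfam and A. Nasrollahi, A full-Newton step interior-point method based on a class of specific algebra transformation. *Fundam. Inform.* **163** (2018) 325–337.

[9] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science, vol. 538. Springer, Berlin (1991).

[10] Y.T. Lee and A. Sidford, Solving linear programs with sqrt(rank) linear system solves. Preprint arXiv:1910.08033 (2019).

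[11] H. Ma, L.A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems. Preprint arXiv:2611.07815 (2026).

[12] L. Menniche, B. Zaoui and D. Benterki, An improved descent direction for path-following algorithm in monotone linear complementarity problems. *Kybernetika* **62** (2026) 35–54.

[13] C. Roos, T. Terlaky and J.-Ph. Vial, *Theory and Algorithms for Linear Optimization: An Interior Point Approach*. Wiley, Chichester (1997).

[14] S. Shin, M. Anitescu and V.M. Zavala, Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.* **32** (2022) 1156–1183.

[15] M.J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.* **62** (1996) 233–252.

[16] A. Vladu, Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. Preprint arXiv:2504.20619 (2025).
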